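# Counting Clusters under Unknown Feature Dependence: The Minimax Sample Size via Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines how many subjects are needed to count the clusters of a Gaussian mixture whose features have an arbitrary, unknown covariance. The number of features is unrestricted. Let $\lambda_j$ be the eigenvalues of the total covariance, let $k(t)$ be the number of them above $t/2$, and let $\rho(t)$ be the standardized separation of the $K$ clusters along the principal components (PCs) of variance at least $t$. Up to constants that depend only on $K$ and the smallest weight, the minimax sample size is

$$\min_{t\in 2^{\mathbb Z}}\Big\{\frac{k(t)}{\rho(t)^{4K}}+\sum_j\min\Big(1,\frac{\lambda_j^2}{t^2}\Big)\Big\}$$

for every spectrum and every separation profile. A single estimator, based on sample PCs, attains this bound. It is also a finite-sample lower confidence bound for $K$. With fewer subjects, no procedure can reliably tell $K$ clusters from one.

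**Keywords:** Effective dimension; Gaussian mixture; Minimax lower bound; Number of clusters; Principal component analysis; Unknown covariance.

## 1 Introduction

Consider a data matrix $\mathbf x=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ that records $m$ features on $n$ independent subjects, each belonging to one of $K$ unobserved clusters. The goal is to estimate $K$ in the model

$$x_i=\mu_{a_i}+\epsilon_i,\qquad \epsilon_i\sim N(0,B),\tag{1}$$

where the labels $a_i$, the centres $\mu_a$ and the covariance $B$ are unknown. Equivalently, $\mathbf x^T=WL+\epsilon$, where $W$ is a membership matrix and the noise has i.i.d. rows. In gene expression studies $m$ is much larger than $n$, and $B$ is far from diagonal.

Deng and Craiu [7] identify $K$ with the effective dimension of a probabilistic PCA model and estimate it by a vote along a path of penalized likelihoods. Their theory treats the features as independent. In their simulations autocorrelation degrades every method considered, and on one cancer dataset the competing rules return values between 2 and 154. They suggest that correlation is harmless when the centres are sufficiently separated. This leaves open how much separation is needed, and how many PCs should be kept.

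The choice of PCs is not obvious, since the leading ones may carry no cluster information [5]. SigClust [13] tests a single Gaussian with unknown covariance against clustering, but it can be inconsistent even in fixed dimension [4]. For two balanced clusters and unknown $B$, Verzelen and Arias-Castro [15] found the detection rate $(m/n)^{1/4}$ for the squared separation when $m\ll n$. They also showed that the problem degenerates in the worst case when $m\gg n$. Davis, Díaz and Wang [6] recover the labels under arbitrary $B$ when $n\gg m\log n$. Sharp rates for estimating the mixing measure with unknown variance were obtained by Wu and Yang [16] for $m=1$, and by Bui [3] for covariances whose spectrum lies in a fixed interval.

For known covariance, Gassiat and Naulet [11] study the minimax estimation of $K$. They use a pilot sample for PCA, as do Liu and Zhang [12]. Dimension-free guarantees for spectral clustering [1] allow $m\gg n$, but require the squared distance between centres to exceed $\|B\|$. None of these results determines the sample size when $m\gg n$ and the strongest correlations among the features dominate the cluster signal.

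We prove matching upper and lower bounds for every spectrum, every distribution of the separation over the PCs, and every fixed $K$. They show that reduction to leading PCs is minimax optimal, although the right number of PCs need not be related to $K$.

Section 2 constructs the estimator and states the results. Section 3 evaluates the sample size for several covariance structures, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Counting Clusters with Principal Components

### 2.1 Notation

Let $x_1,\dots,x_n$ be i.i.d. from $P=\sum_{a=1}^K\pi_aN(\mu_a,B)$, where the centres are distinct and $B$ is positive semi-definite. With $\bar\mu=\sum_a\pi_a\mu_a$, the total covariance is

$$\Sigma=B+\sum_a\pi_a(\mu_a-\bar\mu)(\mu_a-\bar\mu)^T.$$

By restricting to the affine hull of the support, we may assume that $\Sigma$ is invertible. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $e_j$.

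Unless stated otherwise, $K\ge2$ and all weights are at least $\pi_0$. The constants $c,C$, and those implicit in $\asymp$, depend only on $K$ and $\pi_0$ unless another dependence is indicated. A number is *dyadic* if it belongs to $2^{\mathbb Z}$.

Let $\zeta$ have the Gauss–Hermite distribution, the $K$-point law whose first $2K-1$ moments are those of $N(0,1)$. Write $\gamma_K$ for the smallest gap between its atoms. We take $\pi_0$ no larger than its smallest weight. For $K=2$, $\zeta=\pm1$ with equal probabilities.

### 2.2 A Limitation of the Sample Eigenvalues

Rules for the effective dimension typically use the eigenvalues of $\mathbf x^T\mathbf x$. When $B$ is unknown, these eigenvalues cannot count clusters, however large the sample is.

**Proposition 1.** *Let $P$ have mean zero, let $\varepsilon\in(0,1)$, and let $n\ge n_0(K,\pi_0,\varepsilon)$. There are two priors, one on Gaussians and one on invertible linear images of $P$, under which the laws of the eigenvalues of $\mathbf x^T\mathbf x$ are within $\varepsilon$ in total variation. All covariances involved lie between $(1-\varepsilon)\Sigma$ and $(1+\varepsilon)\Sigma$.*

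*Proof.* See Appendix A.2.

**Remark 1.** Invertible linear maps preserve the Mahalanobis distances between clusters. The proposition therefore applies even to perfectly separated clusters, and an estimator must also look at the distribution of the PC scores.

### 2.3 Motivation for the Complexity Measure

For $t>0$ define

$$k(t)=\#\{j:\lambda_j>t/2\},\qquad D(t)=\sum_{j}\min\Big(1,\frac{\lambda_j^2}{t^2}\Big),$$

$$\rho(t)^2=\min_{a\ne b}\sum_{j:\lambda_j\ge t}\frac{\langle\mu_a-\mu_b,e_j\rangle^2}{\lambda_j}.$$

Note that $k(t)\le4D(t)$ and $\rho(t)\le2/\sqrt{\pi_0}$.

Working at level $t$ has two costs. About $D(t)$ subjects are needed to locate the PCs above that level. About $k(t)/\rho(t)^{4K}$ subjects are then needed to rule out $K-1$ clusters in their span. We set

$$n^*(P)=\min_{t\in2^{\mathbb Z}}\Big\{\frac{k(t)}{\rho(t)^{4K}}+D(t)\Big\},\tag{2}$$

where levels with $\rho(t)=0$ are omitted. The value of $k(t)$ at a minimizer plays the role of the effective dimension.

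### 2.4 Construction of the Estimator

For a distribution function $F$ on $\mathbb R$, let $d_J(F)=\inf_G\|F-G\|_\infty$. The infimum is over mixtures of at most $J$ normal laws with a common variance, which may be zero. Fix $\alpha\in(0,1)$, assume $n\ge6$, and put $n_1=\lfloor n/3\rfloor$.

**Step 1.** Form the $n_1\times m$ matrix $Z$ with rows $(x_{2i-1}-x_{2i})^T/\sqrt2$. Reserve $n_1$ other subjects as a test sample.

**Step 2.** Draw a uniformly distributed orthogonal $n_1\times n_1$ matrix $O$. From $OZ$ take disjoint blocks $Z_\ell$ of $\lfloor2^{-\ell}n_1\rfloor$ rows, for $1\le\ell\le\log_2n_1$.

**Step 3.** For $1\le k\le n_1$, let $V_{\ell k}$ be spanned by the leading $k$ right singular vectors of each of $Z_1,\dots,Z_\ell$. A block of rank below $k$ contributes its row space.

**Step 4.** Let $\hat F_w$ be the empirical distribution function of $w^Tx_i$ over the test sample. Each subspace casts the vote

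$$\hat K_{\ell k}=\min\Big\{J\ge1:\sup_{w\in V_{\ell k}}d_J(\hat F_w)\le\eta_{\ell k}\Big\},\qquad \eta_{\ell k}=C_0\sqrt{\frac{\ell k+\log(1/\alpha)}{n_1}},$$

where $C_0$ is the absolute constant specified in Appendix A.1. Return $\hat K=\max_{\ell,k}\hat K_{\ell k}$.

Step 4 follows Donoho's use of Kolmogorov neighbourhoods for one-sided inference [10]. The votes are simultaneous lower confidence bounds, which is why we take the largest rather than the most frequent.

**Proposition 2.** *(a) For every mixture with $K\ge1$ components and arbitrary weights, $\Pr(\hat K>K)\le\alpha$.*

*(b) For each $\beta\in(0,1)$ there is $C_\beta=C(K,\pi_0,\beta)$ such that $\Pr(\hat K<K)\le\beta$ whenever, for some $t$ with $\rho(t)>0$,*

$$n\ge C_\beta\Big\{\frac{k(t)+\log(1/\alpha)}{\rho(t)^{4K}}+D(t)\Big\}.\tag{3}$$

*Proof.* See Appendix A.3.

**Remark 2.** The result requires no eigengap and no bound on the condition number. The small eigenvalues enter only through their squares, so $\operatorname{tr}(\Sigma)/t$ may be much larger than $n$.

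**Remark 3.** Since $B$ is arbitrary, it may also be random. Consider noise that is autoregressive across features with multivariate $t$ innovations, as in the robustness study of [7]. Conditionally on the scales of the innovations, it satisfies (1). Part (a) therefore holds for every autocorrelation and any degrees of freedom, and part (b) holds conditionally.

### 2.5 Optimality of the Estimator

Let $\mathcal C(P)$ consist of all $K$-component mixtures $Q$ on $\mathbb R^m$, with a common covariance and weights at least $\pi_0$, such that

$$k_Q(t)=k_P(t)\quad\text{and}\quad\rho_Q(t)\ge\min\{\rho_P(t),\gamma_K\}\qquad\text{for all dyadic }t.$$

These mixtures have the same scree plot as $P$ up to dyadic rounding. Their leading PCs separate the clusters at least as well as those of $P$, up to the constant cap $\gamma_K$. The class contains $P$.

**Proposition 3.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon=c(K,\varepsilon)>0$ with the following property. If $n\le c_\varepsilon n^*(P)$, there are two priors, one on Gaussians and one on $\mathcal C(P)$, under which the laws of the entire sample are within $\varepsilon$ in total variation. All distributions charged by these priors have the same covariance eigenvalues.*

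*Proof.* See Appendix A.7.

Let $n_{\min}(P)$ be the smallest $n$ for which some estimator is correct with probability at least $0.9$ under every Gaussian and under every member of $\mathcal C(P)$.

**Theorem 1.** *For every $m$ and every $P$,*

$$c\,n^*(P)\le n_{\min}(P)\le C\,n^*(P).$$

*The upper bound is attained by $\hat K$ with $\alpha=0.05$, which uses no knowledge of $P$, $K$ or $\pi_0$.*

*Proof.* For $Q\in\mathcal C(P)$, the eigenvalues of $Q$ and $P$ agree within a factor of two. Thus $D_Q\le4D_P$ and $\rho_Q\ge c\rho_P$ at dyadic levels, so $n^*(Q)\le Cn^*(P)$. Apply Proposition 2 with $\alpha=\beta=0.05$ and Proposition 3 with $\varepsilon=1/2$. ∎

## 3 Application to Specific Covariance Structures

**Example 1. A flat scree plot.** If $\Sigma=I$, then $n^*\asymp m/\rho(1)^{4K}$. For $K=2$ this recovers the rate $\rho^2\asymp(m/n)^{1/4}$ of [15].

**Example 2. Dominant clusters.** Take two balanced clusters at Euclidean distance $\Delta$, with $\Delta^2\ge16\|B\|$. Then $\lambda_1\asymp\Delta^2$ and $\lambda_2\le\|B\|$. At the dyadic $t\in(\lambda_1/2,\lambda_1]$ we have $k(t)=1$ and $\rho(t)\asymp1$. By interlacing,

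$$n^*\asymp1+\operatorname{tr}(B^2)/\Delta^4.$$

For AR(1) correlations with coefficient $\phi$, we have $\operatorname{tr}(B^2)\sim m(1+\phi^2)/(1-\phi^2)$ as $m\to\infty$. In this regime, autocorrelation acts like a proportional increase in the number of features.

**Example 3. Power-law spectra.** Let $\lambda_j=j^{-b}$, and let $\rho_k=\rho(\lambda_k)$ be the separation in the first $k$ PCs. With constants that also depend on $b$,

$$n^*\asymp\begin{cases}\min_k k\rho_k^{-4K},&b>1/2,\\[2pt] \min_k\{k\rho_k^{-4K}+k\log(em/k)\},&b=1/2,\\[2pt] \min_k\{k\rho_k^{-4K}+k^{2b}m^{1-2b}\},&0<b<1/2.\end{cases}$$

For $b>1/2$ the number of features has no effect. If the centres differ only along the $k$th PC, with separation of order one, then $n\asymp k$ subjects suffice. Here $\Delta^2/\|B\|$ is of order $k^{-b}$ for $k\ge2$, and $m$ may be arbitrarily large, so neither [1] nor [6] applies.

## 4 Discussion

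Under unknown feature dependence, the number of clusters and the number of useful PCs are different quantities. The eigenvalues alone cannot identify the first. Together with the separation profile, they determine the second through (2).

The results have several limitations. The constants are not optimized, and their growth with $K$ is not tracked. Optimality is minimax over $\mathcal C(P)$, so individual mixtures can be easier, as with two clusters of unequal weights or sparse centres [15]. Finally, Step 4 searches over directions in a subspace, and we do not claim polynomial running time. A gap between statistical and computational limits is conjectured already for two clusters [6].

## Appendix

### A.1 Standard Facts

We use four known results.

**(F1)** Let $\hat P$ be the empirical measure of $s$ i.i.d. observations. Over all half-spaces whose normals lie in a fixed subspace of dimension at most $d$, where $d\ge1$, we have $\sup|\hat P-P|\le C_{VC}\sqrt{(d+u)/s}$ with probability at least $1-e^{-u}$. This is the VC bound [14, Section 8.3] combined with the bounded differences inequality. We set $C_0=2C_{VC}$.

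**(F2)** Let $Y$ be an $s\times d$ standard Gaussian matrix with columns $Y_j$, and let $b_j\ge0$. For an absolute constant $C$, each of the bounds

$$\|Y^TY/s-I\|\le C\big(\sqrt{d/s}+d/s\big),\qquad \Big\|\sum_jb_j(Y_jY_j^T-I)\Big\|\le C\Big(\sqrt{s\textstyle\sum_jb_j^2}+s\max_jb_j\Big)$$

holds with probability at least $0.9$. Both follow from Bernstein's inequality on a $1/4$-net [14, Chapters 2 and 4].

**(F3)** If $U$ is a uniform $n_1\times r$ matrix with orthonormal columns, then any $s$ fixed rows of $\sqrt{n_1}\,U$ are within $C_r\,s/n_1$ of a standard Gaussian matrix in total variation [8].

**(F4)** Let $h_j$ be the orthonormal Hermite polynomials. For $|q|<1$, Mehler's formula is

$$\mathcal M_q(b,b'):=\sum_{j\ge0}q^jh_j(b)h_j(b')=\frac1{\sqrt{1-q^2}}\exp\Big\{\frac{2qbb'-q^2(b^2+b'^2)}{2(1-q^2)}\Big\}.$$

For $|v|<1$, the density of $N(bv,I-vv^T)$ with respect to $N(0,I)$ is $L_{v,b}(x)=\mathcal M_{|v|}(b,v^Tx/|v|)$, with $L_{0,b}=1$. Writing $E_0$ for the standard Gaussian expectation, orthogonality gives $E_0[L_{v,b}L_{v',b'}]=\mathcal M_{v^Tv'}(b,b')$.

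We also need a representation of the mixture. Let the columns of $V$ be an orthonormal basis of the span of the vectors $\Sigma^{-1/2}(\mu_a-\bar\mu)$. This span has dimension $r<K$, and $\Sigma^{-1/2}B\Sigma^{-1/2}$ acts as the identity on its orthogonal complement. Hence

$$\Sigma^{-1/2}(x-\bar\mu)\overset d=V\xi+(I-VV^T)g,\tag{4}$$

where $g\sim N(0,I_m)$ is independent of $\xi\in\mathbb R^r$, and $E\xi=0$, $E\xi\xi^T=I_r$, $E|\xi|^4\le C$. The whitened rows of $Z$ have a representation with the same properties.

### A.2 Proof of Proposition 1

Stack the vectors $\xi_i$ of (4) as the rows of $\Xi$. The Gaussian part of the sample is invariant under rotations of $\mathbb R^n$. Therefore the conditional law of $\mathbf x\mathbf x^T$ given $\Xi$ depends only on $\Xi^T\Xi$, through a kernel that does not involve the law of $\xi$.

Let $A$ be an independent $r\times r$ matrix with a continuous density supported in $\{\|AA^T-I\|<\varepsilon\}$. Replace every $\xi_i$ by $A\xi_i$. This defines the prior on linear images of $P$. The same construction with standard Gaussian $\xi$ defines the other prior.

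In both cases $\Xi^T\Xi/n$ is replaced by $(AR)(AR)^T$, where $R=(\Xi^T\Xi/n)^{1/2}$ and $E\|R^2-I\|_F^2\le C/n$. Linear changes of variables act continuously on $L^1$. Hence the law of $AR$ converges in total variation to that of $A$, uniformly in $P$ and $m$. The triangle inequality completes the proof, because $\mathbf x\mathbf x^T$ and $\mathbf x^T\mathbf x$ have the same nonzero eigenvalues. ∎

### A.3 Proof of Proposition 2

The proof uses three lemmas, stated and proved below. Lemma 1 shows that the small blocks are nearly Gaussian. Lemma 2 shows that their PCs retain the separation. Lemma 3 converts separation into Kolmogorov distance.

*(a)* Condition on $Z$ and $O$, and let $F_w$ be the distribution function of $w^Tx$. Apply (F1) to each $V_{\ell k}$ with $u=\ell+k+\log(1/\alpha)$. Outside an event of probability at most $\alpha\sum_{\ell,k\ge1}e^{-\ell-k}<\alpha$,

$$\sup_{w\in V_{\ell k}}\|\hat F_w-F_w\|_\infty\le\eta_{\ell k}\quad\text{for all }\ell,k.$$

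Since $d_K(F_w)=0$, every vote is then at most $K$.

*(b)* By Lemma 1, we can choose $\ell_0=\ell_0(K,\pi_0,\beta)$ so that the blocks with $\ell>\ell_0$ are jointly within $\beta/4$ of independent $N(0,\Sigma)$ samples. Choose $\ell_1$ with $K^2(2/3)^{\ell_1-\ell_0}\le\beta/4$. Since $D(t)\ge1$, condition (3) with $C_\beta$ large ensures that $k(t)\le n_1$ and that every block with $\ell\le\ell_1$ is large enough for Lemma 2.

Put $\mathcal V=V_{\ell_1,k(t)}$. Apply Lemma 2 to each difference $\mu_a-\mu_b$ in each block $\ell_0<\ell\le\ell_1$. With probability at least $1-\beta/2$, every difference succeeds in some block. On this event, the projection of each $\Sigma^{-1/2}(\mu_a-\mu_b)$ onto $\Sigma^{1/2}\mathcal V$ has length at least $\rho(t)/6$.

These projections span a space of dimension less than $K$. By a union bound, a uniform unit vector in that space has, with positive probability, inner product at least $c\rho(t)$ in absolute value with all of them. Fix such a vector $\theta$, and put $w=\Sigma^{-1/2}\theta\in\mathcal V$. Then $w^Tx$ has variance one and centres separated by $c\rho(t)$. Lemma 3 gives $d_{K-1}(F_w)\ge c\rho(t)^{2K}$.

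The direction $w$ does not depend on the test sample. By (F1), with conditional probability at least $1-\beta/2$,

$$d_{K-1}(\hat F_w)\ge c\rho(t)^{2K}-C_{VC}\sqrt{\{1+\log(2/\beta)\}/n_1}.$$

By (3) this exceeds $\eta_{\ell_1,k(t)}$, so $\hat K\ge K$. ∎

### A.4 Proof of Lemma 1

**Lemma 1.** *Any $s$ fixed rows of $OZ$ are within $C\sqrt{s/n_1}$, in total variation, of $s$ independent $N(0,\Sigma)$ vectors.*

*Proof.* We may assume $n_1\ge K$. By (4), $Z\Sigma^{-1/2}=\Xi V^T+G(I-VV^T)$, where $G$ is standard Gaussian. The matrix $OG$ is standard Gaussian and independent of $(O,\Xi)$, so only $O\Xi$ needs attention.

This matrix has the law of $\sqrt{n_1}\,UR$, where $R=(\Xi^T\Xi/n_1)^{1/2}$ and $U$ is an independent uniform frame. By (F3), at a cost of $Cs/n_1$, its $s$ rows may be replaced by conditionally independent $N(0,R^2)$ vectors.

Given $R$, these are within $C\sqrt s\,\|R^2-I\|_F$ of standard Gaussian vectors. This follows from Pinsker's inequality when $\|R^2-I\|_F\le1/2$, and is trivial otherwise. Finally, $E\|R^2-I\|_F\le C/\sqrt{n_1}$. ∎

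### A.5 Proof of Lemma 2

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $X$ have $s\ge C_1D(t)$ independent $N(0,\Sigma)$ rows. Let $v$ be fixed, with $\rho_v^2=\sum_{\lambda_j\ge t}\langle v,e_j\rangle^2/\lambda_j>0$. With probability at least $1/3$, the span of the leading $k(t)$ right singular vectors of $X$ contains some $w\ne0$ with $w^Tv\ge\rho_v|\Sigma^{1/2}w|/6$.*

*Proof.* Rescale so that $t=1$, and work in the eigenbasis. Write $X=Y\Sigma^{1/2}$, where $Y$ is standard Gaussian with columns $Y_j$. Let $H=\{j:\lambda_j\ge1\}$ and let $T$ be its complement.

As in [2], the small eigenvalues contribute nearly a multiple of the identity to $XX^T$. Let $\kappa\le1/2$ be a small absolute constant, and put

$$J=\{j:\lambda_j>\kappa\},\qquad\tau=\sum_{j\notin J}\lambda_j,\qquad\varepsilon=1/100.$$

Then $|J|\le D(1)/\kappa^2$ and $\sum_{j\notin J}\lambda_j^2\le D(1)$. Choose $\kappa$ small and then $C_1$ large. By (F2), the event $\mathcal E$ defined by

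$$\|Y_J^TY_J/s-I\|\le\varepsilon,\qquad\Big\|\sum_{j\notin J}\lambda_jY_jY_j^T-\tau I\Big\|\le\varepsilon s,\qquad\Big\|\sum_{j\notin J}\lambda_j^2Y_jY_j^T\Big\|\le s$$

has probability at least $2/3$. We work on $\mathcal E$.

Put $A=(XX^T-\tau I)/s$, and let $P_*$ project onto the eigenvectors of $A$ with eigenvalue at least $3/4$. Deleting the $k(1)$ rank-one terms with $\lambda_j>1/2$ leaves a matrix whose largest eigenvalue is at most $(1+\varepsilon)/2+\varepsilon<3/4$. Thus $P_*$ has rank at most $k(1)$, and $X^T$ maps its range into the required span.

Let $\Pi$ project onto $\mathcal H=\operatorname{range}(Y_H)$. We have $A+2\varepsilon I\succeq(1-\varepsilon)\Pi+\varepsilon I$. For a unit vector $h\in\mathcal H$, it follows that

$$1\ge h^T(A+2\varepsilon I)^{-1}h\ge\frac{1-|P_*h|^2}{3/4+2\varepsilon}.$$

Hence $S=\Pi P_*\Pi$, viewed as an operator on $\mathcal H$, satisfies $S\succeq I/5$.

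Let $\nu=\Sigma^{-1/2}v$, so that $|\nu_H|=\rho_v$, and define

$$h=Y_H(Y_H^TY_H)^{-1}\Sigma_H^{-1}\nu_H,\qquad u=P_*S^{-1}h,\qquad w=X^Tu.$$

Then $\Pi u=h$ and $|u|^2=h^TS^{-1}h\le10\rho_v^2/s$. Moreover,

$$\Sigma^{1/2}w=(\nu_H,\ \Sigma_TY_T^Tu),\qquad\|\Sigma_TY_T^T\|^2\le3s.$$

Consequently $0<|\Sigma^{1/2}w|\le6\rho_v$, and

$$w^Tv=\rho_v^2+\nu_T^T\Sigma_TY_T^Tu.$$

The last term may be larger than the first, so we control its sign. The map $Y_T\mapsto-Y_T$ preserves the law of $Y$, the event $\mathcal E$, the matrix $A$ and the vector $u$. It reverses the last term. That term is therefore nonnegative on a subset of $\mathcal E$ of probability at least $1/3$. ∎

### A.6 Proof of Lemma 3

**Lemma 3.** *Let $F$ be a mixture of $K$ normal laws with a common variance, weights at least $\pi_0$ and total variance one. If its centres are at least $\delta$ apart, then $d_{K-1}(F)\ge c\delta^{2K}$.*

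*Proof.* We compare moments in the manner of [16], after a tilt that removes the need for any bound on the competing mixture.

Centre $F$. Its centres, and hence $\delta$, are then bounded by $C$. Let $G$ be a competitor with at most $K-1$ components, and let $\eta=\|F-G\|_\infty$. For a polynomial $Q$ of degree at most $2K$, with largest absolute coefficient $\|Q\|$, integration by parts gives

$$\Big|\int Q(x)e^{-x^2/2}\,d(F-G)\Big|\le C\eta\|Q\|.\tag{5}$$

Multiplication by $e^{-x^2/2}$ sends $N(b,\sigma^2)$ to

$$\frac{e^{-b^2/\{2(1+\sigma^2)\}}}{\sqrt{1+\sigma^2}}\;N\Big(\frac b{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}\Big).$$

The tilted measures are therefore $f*N(0,s_F)$ and $g*N(0,s_G)$, with $s_F,s_G\in[0,1]$. Here $f$ has $K$ bounded atoms $b_a$, at least $\delta/2$ apart and each of mass at least $c$. The positive measure $g$ has at most $K-1$ atoms.

Let $s=\min(s_F,s_G)$. Applying (5) to the polynomial $e^{-s\partial^2/2}Q$ gives

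$$\Big|\int Q\,d\{f*N(0,s_F-s)\}-\int Q\,d\{g*N(0,s_G-s)\}\Big|\le C\eta\|Q\|.\tag{6}$$

*Case $s_F\ge s_G$.* Choose $Q$ of degree at most $K-1$ that vanishes on the atoms of $g$ and has $\|Q\|=1$. For every $|z|\le1$, Lagrange interpolation at the points $b_a+z$ gives $\max_a|Q(b_a+z)|\ge c\delta^{K-1}$. Applying (6) to $Q^2$ yields $\eta\ge c\delta^{2K-2}$, which suffices because $\delta$ is bounded.

*Case $s_F<s_G$.* Some atom of $f$, say $b_1$, is at distance at least $\delta/4$ from all atoms of $g$. Put $Q(x)=\prod_{a\ge2}(x-b_a)$ and $\tilde g=g*N(0,s_G-s_F)$. By (6),

$$\int Q^2d\tilde g\ge c\delta^{2K-2}-C\eta,\qquad\int(x-b_1)^2Q^2d\tilde g\le C\eta.$$

For $z\sim N(0,1)$ and any polynomial $R$ of degree less than $K$,

$$E[(b+\sigma z)^2R(z)^2]\ge c(b^2+\sigma^2)\,E[R(z)^2].$$

Indeed, the left side is positive and continuous on the compact set where $b^2+\sigma^2=E[R(z)^2]=1$. Applying this inequality to each component of $\tilde g$ gives $C\eta\ge c\delta^2(c\delta^{2K-2}-C\eta)$. Hence $\eta\ge c\delta^{2K}$. ∎

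### A.7 Proof of Proposition 3

Hiding a mixture in a random direction while fixing its covariance is the method of [15], and the use of $\zeta$ for general $K$ comes from [9]. We must also hide separation at all spectral levels simultaneously, including levels at which there are too few directions to choose from.

Put $p=2K$.

**An auxiliary experiment.** Fix $\delta\in(0,1/4]$, an integer $0\le k_0\le n$, and finitely many pairs $(d_i,s_i)$, possibly none, with $s_i\ge0$ and

$$\sum_i n(1+s_i^2)/d_i\le\delta.\tag{7}$$

Draw $\nu\in\mathbb R^{k_0}$ with independent uniform signs and with magnitudes determined by

$$\nu_1^2+\dots+\nu_j^2=\delta(j/n)^{1/p},\qquad j\le k_0.\tag{8}$$

Draw independent uniform unit vectors $\theta_i\in\mathbb R^{d_i}$, and put $\bar\nu=(\nu,\sqrt{1-|\nu|^2})$. Given these parameters, generate $n$ independent copies of

$$(u,y)=\zeta\bar\nu+(I-\bar\nu\bar\nu^T)g,\qquad z_i=\sqrt{s_i}\,y\,\theta_i+(I-\theta_i\theta_i^T)g_i.\tag{9}$$

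Here $u\in\mathbb R^{k_0}$, $y\in\mathbb R$, and $g,g_i$ are independent standard Gaussian vectors. The vector $(u,y)$ has identity covariance.

Lemma 4 below provides $\delta=\delta(K,\varepsilon)$ for which the $n$ copies of $(u,(z_i)_i)$ are within $\varepsilon/2$ of a standard Gaussian array. The same holds if $k_0=0$ and $y$ is standard Gaussian. Fix this $\delta$, and let $M=12/\delta$.

**The constraints.** Let $\bar\lambda_j=2^{\lceil\log_2\lambda_j\rceil}$ and $\Lambda=\operatorname{diag}(\bar\lambda_j)$. For dyadic $t$ we have $k(t)=\#\{j:\bar\lambda_j\ge t\}$. Define $\bar D$ as $D$, with $\bar\lambda_j$ in place of $\lambda_j$. Then $\bar D(t)\ge\max\{D(t),k(t)\}$ and $\bar D(t/2)\le4\bar D(t)$.

Put $r(t)=\min\{1,\rho(t)/\gamma_K\}$. Suppose that $\Lambda^{-1/2}x$, given $\zeta$, has law $N(\zeta v,I-vv^T)$ with $0<|v|\le1$. Then $x$ has covariance $\Lambda$, and its law belongs to $\mathcal C(P)$ provided

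$$\sum_{j\le k(t)}v_j^2\ge r(t)^2\quad\text{for all dyadic }t.\tag{10}$$

If $m\ge Mn$, let $t_0$ be the largest dyadic number with $\bar D(t_0)\ge Mn$. Otherwise let $t_0=0$. In either case, $\bar D(t)\le16Mn$ for dyadic $t\ge t_0/2$.

Take $c_\varepsilon\le1/(32M)$. At these levels, (2) and the assumption $n\le c_\varepsilon n^*(P)$ give $\rho(t)^{2p}\le2c_\varepsilon k(t)/n$. Also $k(t)\le16M\min\{k(t),n\}$. After decreasing $c_\varepsilon$, we obtain

$$r(t)^2\le\delta\Big(\frac{\min\{k(t),n\}}n\Big)^{1/p}\quad\text{for dyadic }t\ge t_0/2.\tag{11}$$

In each of the following cases, the unspecified coordinates of $\Lambda^{-1/2}x$ are independent standard Gaussians.

**Case 1: $m<Mn$.** Take $k_0=\min(n,m)$ and no pairs $(d_i,s_i)$. Place $u$ in the first $k_0$ coordinates of $\Lambda^{-1/2}x$. Then (8) and (11) imply (10). By Lemma 4, the sample is within $\varepsilon/2$ of a sample from $N(0,\Lambda)$.

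**Case 2: $m\ge Mn$ and $k(t_0)\ge Mn/2$.** Take $k_0=n$ and the single pair $d_1=k(t_0)-n$, $s_1=1$. Condition (7) holds because $d_1\ge Mn/4$.

Place $(u,z_1)$ in the first $k(t_0)$ coordinates. This corresponds to $v=(\nu,\sqrt{1-|\nu|^2}\,\theta_1,0)$. For $t>t_0$, (10) follows from (8) and (11). For $t\le t_0$, its left side equals one. Lemma 4 again compares the sample with one from $N(0,\Lambda)$.

**Case 3: $m\ge Mn$ and $k(t_0)<Mn/2$.** Put

$$k_0=\min\{n,k(t_0)\},\qquad j_*=k(t_0)+1,\qquad\lambda_*=\bar\lambda_{j_*}\le t_0/2.$$

Place $u$ in the first $k_0$ coordinates and $y$ in coordinate $j_*$.

For $t\le\lambda_*$, the left side of (10) equals one. No $\lambda_j$ lies in $(\lambda_*,t_0/2]$, so $r$ and $k$ are constant over the dyadic points of that interval. Hence (11) extends to all dyadic $t>\lambda_*$. At these levels $k(t)\le k(t_0)$, and (8) gives (10).

We now hide coordinate $j_*$ among the smaller eigenvalues. For $i\ge1$ let $m_i=\#\{j>j_*:\bar\lambda_j=2^{-i}t_0\}$. Then $\sum_im_i4^{-i}\ge Mn/2-1$. Keep only the indices with $m_i\ge2^iMn/8$. The others contribute at most $Mn/8$, so the kept indices satisfy

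$$S:=\sum_im_i4^{-i}\ge Mn/4.$$

For these indices set $d_i=m_i+1$ and $s_i=(\lambda_*/t_0)\,m_i2^{-i}/S$. Then

$$\sum_i\frac n{d_i}\le\frac8M,\qquad\sum_i\frac{ns_i^2}{d_i}\le\frac nS\le\frac4M,\qquad\sum_i2^{-i}t_0s_i=\lambda_*.$$

In particular, (7) holds.

Let $\mathbf y\in\mathbb R^n$ collect the copies of $y$. The Gram matrix of the $n$ copies of $(\sqrt{2^{-i}t_0}\,z_i)_i$ is

$$\lambda_*\mathbf y\mathbf y^T+\sum_i2^{-i}t_0W_i,$$

where the $W_i$ are standard Wishart matrices with $m_i$ degrees of freedom, independent of each other and of the copies of $(u,y)$. Jointly with the copies of $u$, this has exactly the law of the contribution of coordinate $j_*$ and the kept coordinates to $\mathbf x^T\mathbf x$.

By Lemma 4, the law of $\mathbf x^T\mathbf x$ is within $\varepsilon/2$ of the reference law obtained by making $u$ and the $z_i$ standard Gaussian. By the Gaussian version of that lemma, the Gram matrix of a sample from $N(0,\Lambda)$ is within $\varepsilon/2$ of the same reference law.

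Finally, under both hypotheses apply one uniform rotation of $\mathbb R^m$ to all subjects. This preserves $\mathcal C(P)$ and the covariance eigenvalues. The conditional law of the rotated sample depends only on $\mathbf x^T\mathbf x$, so the two sample laws are within $\varepsilon$. ∎

### A.8 Proof of Lemma 4

**Lemma 4.** *Under (7)–(9), the total variation distance between the $n$ copies of $(u,(z_i)_i)$ and a standard Gaussian array tends to zero as $\delta\to0$, uniformly in $n$, $k_0$ and the pairs $(d_i,s_i)$. The same holds if $k_0=0$ and $y\sim N(0,1)$.*

*Proof.* Given $\zeta$, the vector $u$ has density $L_{\nu,\zeta}$ with respect to $N(0,I)$, and

$$y=\frac{\zeta-\nu^Tu}{\sqrt{1-|\nu|^2}}.\tag{12}$$

Replace the conditional law of $z_i$ by the one with density $L_{\sqrt\tau\theta_i,\sqrt{s_i}y}$, where $0<\tau<1$. Our bounds will not depend on $\tau$. They pass to the limit $\tau\uparrow1$ because total variation is lower semicontinuous under weak convergence.

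The likelihood ratio is an average of products of these densities over $\nu$, the $\theta_i$ and $\zeta_1,\dots,\zeta_n$. Insert the indicator of $\sum_ly_l^2\le Rn$ into this average, and call the result $\tilde L$. Markov's inequality gives $E_0\tilde L\ge1-1/R$. The total variation distance is therefore at most

$$E_0(1-\tilde L)_+\le\big(E_0\tilde L^2-1+2/R\big)^{1/2}.\tag{13}$$

Expand $\tilde L^2$ using an independent, primed copy of the latent variables. Put

$$q=\nu^T\nu',\qquad\omega_i=\theta_i^T\theta_i',\qquad U=\sum_{l=1}^ny_ly_l'.$$

The two indicators force $|U|\le Rn$.

*Integration over the $z_i$.* By (F4) and the inequality $\sum_l(y_l^2+y_l'^2)\ge2|U|$, block $i$ contributes

$$\prod_{l=1}^n\mathcal M_{\tau\omega_i}(\sqrt{s_i}y_l,\sqrt{s_i}y_l')\le(1-\omega_i^2)^{-n/2}\exp\Big\{\frac{s_iU\tau\omega_i}{1+\tau|\omega_i|}\Big\}.$$

In dimension $d$, the overlap $\omega$ has density $c_d(1-\omega^2)^{(d-3)/2}$, where $c_d=\Gamma(d/2)/\{\sqrt\pi\,\Gamma((d-1)/2)\}$. It satisfies $E\cosh(b\omega)\le e^{b^2/(2d)}$.

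The factor $(1-\omega_i^2)^{-n/2}$ lowers the dimension from $d_i$ to $d_i-n$. Since $d_i\ge4n$, this costs $c_{d_i}/c_{d_i-n}\le e^{Cn/d_i}$. The remaining exponent is odd in $\omega_i$ and bounded in absolute value by $s_i|U\omega_i|$. By (7), the average of the product over $i$ is at most

$$\prod_i\exp\Big\{\frac{Cn}{d_i}+\frac{s_i^2U^2}{2(d_i-n)}\Big\}\le e^{C\delta}e^{\delta U^2/n}=e^{C\delta}E_we^{wU},$$

where $w\sim N(0,2\delta/n)$ is independent of everything else.

*Integration over $u$.* For fixed $\nu,\nu'$, with $y,y'$ given by (12), define

$$F(w)=E_{\zeta,\zeta'}E_0\big[L_{\nu,\zeta}(u)L_{\nu',\zeta'}(u)e^{wyy'}\big].$$

For each $w$ we may either drop the indicators or use $|U|\le Rn$. Hence

$$E_0\tilde L^2\le e^{C\delta}\,E\min\big\{F(w)^n,\ F(0)^ne^{Rn|w|}\big\}.\tag{14}$$

By (F4), $F(0)=\psi(q)$, where $\psi(q)=\sum_j\{Eh_j(\zeta)\}^2q^j$. This function is analytic for $|q|<1$, and its coefficients of orders $1,\dots,p-1$ vanish. Since $|q|\le1/4$,

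$$|\psi(q)-1|\le C|q|^p,\qquad|\psi'(q)|\le C|q|^{p-1}.$$

Differentiating the Gaussian density and using (12) gives

$$yL_{\nu,\zeta}=\sqrt{1-|\nu|^2}\,(b-\partial_b)L_{\nu,b}\big|_{b=\zeta}.$$

Since $(b-\partial_b)h_j=\sqrt{j+1}\,h_{j+1}$ and $|\nu|=|\nu'|$, it follows that

$$F'(0)=(1-|\nu|^2)\,\psi'(q).$$

The interaction between the two parts of the construction is thus also of high order in $q$.

Mehler's formula gives $L_{\nu,\zeta}\le(1-|\nu|^2)^{-1/2}e^{\zeta^2/2}\le C$, and (12) gives $|y|\le C(1+|\nu^Tu|)$. So there is $w_0=w_0(K)>0$ with $F''(w)\le C$ for $|w|\le w_0$. On this interval,

$$F(w)\le1+C|q|^p+C|w||q|^{p-1}+Cw^2\le\exp(C|q|^p+Cw^2).$$

If $k_0=0$ and $y$ is Gaussian, then $F(w)=(1-w^2)^{-1/2}$ for $|w|<1$, and the same bound holds with $q=0$ and $w_0=1/2$.

For $|w|>w_0$, use the second term in (14) and $|w|\le w^2/w_0$. For $R\ge1$ this yields

$$E_0\tilde L^2\le e^{C\delta}\;Ee^{CRnw^2}\;Ee^{Cn|q|^p}.\tag{15}$$

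For small $\delta$, the middle factor equals $(1-4CR\delta)^{-1/2}$.

*Averaging over the signs.* We have $q=\sum_j\nu_j^2\sigma_j$ with independent uniform signs $\sigma_j$. By (8) and concavity, $\nu_j^2\le\delta n^{-1/p}j^{1/p-1}$. Since $p\ge4$, every integer $b\ge1$ satisfies

$$\sum_{j\le b}\nu_j^2\le\delta(b/n)^{1/p},\qquad\sum_{j>b}\nu_j^4\le\frac{2\delta^2(b/n)^{2/p}}b.$$

Hoeffding's inequality, applied to the terms with $j>b$, gives

$$\Pr\{n|q|^p>(3\delta)^pb\}\le2e^{-b}.$$

The last factor in (15) therefore tends to one uniformly as $\delta\to0$. Letting $\delta\to0$ and then $R\to\infty$ in (13) completes the proof. ∎
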